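# Moments Before Tails: A Short Proof of the Risk Bounds for Locally Private Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy lets a provider estimate the value of a record without handing it over. Wang, Yang & Ma (2026) introduced the PIVOTS estimator for this task and proved a finite-sample risk bound, together with a matching minimax lower bound. We give shorter, elementary proofs of both results, for the same estimator and under the same assumptions. The upper bound follows from a product-form stability inequality for the TKNN-Shapley value and Hölder's inequality, with no exponential tail bounds or exceptional events. The lower bound follows from one Cauchy–Schwarz comparison with a model in which all labels agree. The proofs cover full, partial, and label-only privacy.

## 1 Introduction

The worth of a training record depends on what the other available records already offer. Shapley-based valuation makes this dependence precise (Ghorbani & Zou, 2019). For the threshold nearest-neighbor (TKNN) utility, the value is an explicit function of two local counts (Wang et al., 2023). Wang, Yang & Ma (2026), henceforth WYM, estimate these counts from locally private reports and determine the risk of the resulting plug-in rule, PIVOTS.

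The obstacle in the analysis is that both the value and its estimate divide by a random count, which may be small. WYM handle this by splitting the sample space into three events at each query. They bound the tails of the neighbor counts, of the Laplace noise, and of the random number of noise terms. They then treat privacy, discretization, and validation errors event by event. Their lower bound faces a second obstacle, because the target is itself random. It combines a two-point test, the Efron–Stein inequality, and a posterior-variance bound under a third distribution. We therefore ask: *Do the same guarantees follow directly from a few moments of the counts?*

We show that they do. The change in value between two count vectors is bounded by a product of three factors, one depending on the true count, one on the estimated count, and one on the count error. Each factor has an easy sixth-moment bound, and Hölder's inequality combines the three regardless of their dependence.

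The contributions are the following.

- We prove a stability inequality in which each of the two counts appears once in the denominator (Section 3).
- We derive from it WYM's main upper bound, for all sample sizes and all three privacy regimes (Section 4.1).
- We prove their lower bound using two distributions and no testing argument. It holds at every record, where the original statement asserts the existence of one (Section 4.2).

Appendices A–C contain complete proofs and assume no lemma of WYM. Appendix D records the origin of each borrowed idea.

## 2 Preliminaries

Throughout, $N\ge2$, $M\ge1$, $0<\tau\le1$, and $0<\alpha\le\bar\alpha$. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $\bar\alpha$, and the density bounds $p_-,p_+,q_+$ of Assumption 4.1. We write $|\cdot|_q$ for vector norms and $\|\cdot\|_q$ for $L^q$ norms of random variables.

### 2.1 Data valuation

Provider $k\in\{1,\dots,N\}$ holds $z_k=(x_k,y_k)\in[0,1]^d\times\{0,1\}$. We fix provider $i$, condition on $z_i$ throughout, and put $n=N-1$. Let
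$$B(u,t)=\{x\in[0,1]^d:|x-u|_2\le t\},\qquad B(u)=B(u,\tau).$$

At a validation point $v=(u,r)$, the *neighbors* are the records with features in $B(u)$. The TKNN utility of a set of records is the fraction of its neighbors that have label $r$, or $1/2$ if it contains none. The Shapley value $\phi_i(v)$ is the mean change in utility when $z_i$ joins its predecessors in a uniformly random ordering of the records. For a validation law $Q$, the target is
$$\Phi_i^\star=\int\phi_i(v)\,Q(dv).\tag{1}$$
This is a function of the realized records.

### 2.2 Local differential privacy

Split $x=(x^{\rm priv},x^{\rm pub})$ into $s$ private and $d-s$ public coordinates, where $0\le s\le d$. A report is $\alpha$-semi-LDP if changing $(x^{\rm priv},y)$ changes the probability of any output event by a factor of at most $e^\alpha$. The endpoints $s=d$ and $s=0$ are called Full LDP and Label LDP.

For $s>0$, partition $[0,1]^s$ into $h^{-s}$ cubes $A_\ell$ with side $h$ and centers $c_\ell$. As in WYM, $h$ is *admissible*: $h^{-1}\in\mathbb N$, with $h\le\tau$ if $s=d$ and $h\le\tau/\sqrt s$ if $0<s<d$. For $s=0$ we use a single cell and read $h^s$ as $1$.

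Using independent randomization, each provider $k$ releases $x_k^{\rm pub}$ and
$$W_{k,\ell,r}=\mathbf 1\{x_k^{\rm priv}\in A_\ell,\ y_k=r\}+\xi_{k,\ell,r}\qquad\text{for all $\ell$ and } r\in\{0,1\}.\tag{2}$$

- For $s>0$, the $\xi_{k,\ell,r}$ are i.i.d. $\mathrm{Lap}(2/\alpha)$.
- For $s=0$, the two coordinates sum to one. The coordinate $r=1$ is either $y_k+\mathrm{Lap}(1/\alpha)$ or $(\tilde y_k-\pi)/(1-2\pi)$, where $\tilde y_k$ is $y_k$ flipped with probability $\pi=(1+e^\alpha)^{-1}$.

These are the standard $\alpha$-private Laplace and randomized-response mechanisms. For the latter, $|\xi_{k,\ell,r}|\le e^\alpha/(e^\alpha-1)\le1+1/\alpha$. Thus, in every case, for each $r$ and conditionally on $z_k$,
$$\text{the $\xi_{k,\ell,r}$ are i.i.d. over $\ell$, centered, and have $L^6$ norm $\lesssim1/\alpha$.}\tag{3}$$

## 3 Methodology

This section recalls PIVOTS in a form suited to the proof. Section 3.1 states the new stability inequality. Sections 3.2 and 3.3 describe WYM's raw and stabilized counts. We use the abbreviations
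$$\mu=n\tau^d,\qquad L=\log(e+\mu),\qquad\varepsilon=\frac1{\sqrt{\mu\alpha^2h^s}},\qquad\beta=\begin{cases}h/\tau,&s>0,\\0,&s=0.\end{cases}$$
Here $\mu$ is the order of a neighbor count, $\varepsilon$ its relative noise level, and $\beta$ its relative discretization error.

### 3.1 Local counts and product-form stability

Let $S_r(u)=\sum_{k\ne i}\mathbf 1\{x_k\in B(u),\,y_k=r\}$, and write $S=(S_0,S_1)$ and $C=S_0+S_1$. With $H_m=\sum_{j=1}^m1/j$, define
$$f(c)=\frac{H_{c+1}}{c+1},\qquad\kappa_c=\frac{H_{c+1}-1}{c}\quad(c\ge1),\qquad\kappa_0=\frac12.$$
Let $\sigma(r)=1$ if $r=y_i$, and $\sigma(r)=-1$ otherwise. The closed form of Wang et al. (2023), rederived in Appendix A, becomes
$$\phi_i(u,r)=\sigma(r)\,\mathbf 1\{x_i\in B(u)\}\,g(S(u)),\qquad g(S)=\frac{1/2+\kappa_C\,S_{1-y_i}}{1+C}.\tag{4}$$

**Lemma 3.1** (Product-form stability). *Let $S,S'$ be pairs of nonnegative integers with totals $C,C'$. Then $0\le g(S)\le f(C)\le1$, and*
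$$|g(S')-g(S)|\le3\cdot f(C)\cdot|S'-S|_1\cdot\frac1{1+C'}.\tag{5}$$

The corresponding bound in WYM has denominator $(1+\min\{C,C'\})^2$. In (5) the denominator is $(1+C)(1+C')$, so an underestimated count costs only one inverse power.

### 3.2 Histogram counts

For a query $u$ and public coordinates $a$, set
$$\mathcal N(u,a)=\{\ell:|(c_\ell,a)-u|_2\le\tau\},\qquad B_h(u)=\Big\{x:x^{\rm priv}\in\bigcup_{\ell\in\mathcal N(u,x^{\rm pub})}A_\ell\Big\}.$$
When $s=d$, WYM also replace $u$ in $\mathcal N$ by the center of its cell. Our proof applies with or without this replacement. When $s=0$, we have $B_h(u)=B(u)$. The raw estimate of $S$ is $Y=(Y_0,Y_1)$, where
$$Y_r(u)=\sum_{k\ne i}\ \sum_{\ell\in\mathcal N(u,x_k^{\rm pub})}W_{k,\ell,r}.\tag{6}$$

### 3.3 Stabilized plug-in valuation

Let $T$ be the projection of $Y_0+Y_1$ onto $[0,n]$, and let $V=n\operatorname{vol}B_h(u)$. The stabilized total is
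$$\widetilde C=\big\lfloor(1-\omega)T+\omega V+\tfrac12\big\rfloor,\qquad\omega=\begin{cases}\min\{1/4,\ p_-\varepsilon\},&s>0,\\0,&s=0.\end{cases}\tag{7}$$
For $s=0$ we have $Y_0+Y_1=C$, and so $\widetilde C=C$.

Among pairs of nonnegative integers with total $\widetilde C$, let $\widetilde S$ be closest to $Y$ in Euclidean distance, with a fixed rule for ties. Given validation points $v_1,\dots,v_M$, the PIVOTS estimate is
$$\widetilde\Phi_i=\frac1M\sum_{t=1}^M\widetilde\phi_i(v_t),\qquad\widetilde\phi_i(u,r)=\sigma(r)\,\mathbf 1\{x_i\in B_h(u)\}\,g(\widetilde S(u)).\tag{8}$$

## 4 Theoretical Guarantees

We state the finite-sample upper bound first, followed by the optimized rate and the lower bound.

### 4.1 General upper bound

**Assumption 4.1.** The records $z_k$, $k\ne i$, are i.i.d. from $P$. The validation points are i.i.d. from $Q$ and independent of the records and reports. The feature densities satisfy $0<p_-\le p_X\le p_+$ and $q_X\le q_+$ almost everywhere on $[0,1]^d$, where $p_-\le1\le p_+,q_+$. We denote these classes of laws by $\mathcal P$ and $\mathcal Q$.

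Let $\mathcal R_i=\mathbb E[(\widetilde\Phi_i-\Phi_i^\star)^2\mid z_i]$.

**Theorem 4.1** (WYM, Theorem 4.1). *Under Assumption 4.1, for all $N\ge2$, $M\ge1$, $0\le s\le d$, and every $z_i$,*
$$\mathcal R_i\lesssim\frac{L^2}{N^2}\left[\frac1{N\alpha^2\tau^dh^s}+\frac1{M\tau^d}+\beta^2\right].\tag{9}$$

Note that $L\asymp\log(e+N\tau^d)$. The original statement also has a term $h/(N\tau^{d+1})$ in the bracket when $s>0$, and a remainder $(\tau^{2d}+\tau^d/M)e^{-cN\tau^d}$. These are nonnegative, so (9) implies it in full. They are also dominated by the terms in (9), so the two statements agree up to constants.

The proof rests on one display. For $\mu\ge1$ and a query with $x_i\in B_h(u)$, Lemma 3.1 and Hölder's inequality give
$$\|g(\widetilde S)-g(S)\|_2\le3\ \underbrace{\|f(C)\|_6}_{\lesssim\,L/\mu}\ \ \underbrace{\big\||\widetilde S-S|_1\big\|_6}_{\lesssim\,(\varepsilon+\beta)\mu}\ \ \underbrace{\big\|(1+\widetilde C)^{-1}\big\|_6}_{\lesssim\,1/\mu}.\tag{10}$$
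Appendix C.1 verifies the three estimates and integrates over the query. The last estimate holds because the floor $\omega V$ in (7) is, up to a constant, at least the $L^6$ size of the downward error of $T$.

### 4.2 Bandwidth selection and matching lower bound

**Proposition 4.2** (WYM, Proposition 4.2). *Suppose also that $M\gtrsim N$ and $A:=N\alpha^2\tau^{d+s}\to\infty$. For $s>0$, take $h=\lceil\tau^{-1}A^{1/(s+2)}\rceil^{-1}$. Then, for all large $N$,*
$$\mathcal R_i\lesssim\frac{L^2}{N^2}A^{-2/(s+2)}.\tag{11}$$

**Theorem 4.3** (WYM, Theorems 4.3 and C.3). *Fix one of the mechanisms (2) and, if $s>0$, an admissible grid. There is a constant $\mu_0$ such that, for $\mu\ge\mu_0$, every $M\ge1$, and every $z_i$,*
$$\inf_{\widehat\Phi}\ \sup_{P\in\mathcal P,\,Q\in\mathcal Q}\mathbb E_{P,Q}\big[(\widehat\Phi-\Phi_i^\star)^2\mid z_i\big]\gtrsim\frac{L^2}{N^2}\min\left\{1,\frac1{N\alpha^2\tau^dh^s}\right\}.\tag{12}$$
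*The estimator may use $z_i$, all reports, all public coordinates, and the validation sample. In the setting of Proposition 4.2, this bound applies for all large $N$ and has the same order as (11).*

The proof, in Appendix C.2, starts from the model in which every label equals $y_i$. There the harmonic term in (4) vanishes, so the fluctuations of the target carry no factor $L$. Flipping some labels shifts the mean of the target by an amount that does carry this factor. The shift therefore dominates the fluctuations.

## 5 Conclusion and Discussion

The risk of PIVOTS is controlled by a product inequality and three sixth moments. The estimated counts can be compared directly with the exact ones, so privacy noise and discretization are handled in the same step. The upper-bound proof uses the noise distribution only through (3), and it therefore applies to other noise laws with that property. As in WYM, the lower bound concerns the prescribed reports and grid. It does not assert optimality among all private mechanisms.

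## A Local-Count Representation and Stability

*Derivation of (4).* If $x_i\notin B(u)$, then $z_i$ never changes the utility. Otherwise, the number $m$ of neighbors preceding it is uniform on $\{0,\dots,C\}$. The gain is $\sigma(r)/2$ when $m=0$. When $m\ge1$, it is $\sigma(r)/(m+1)$ times the fraction of preceding neighbors with label $1-y_i$. That fraction has mean $S_{1-y_i}/C$. Averaging over $m$ gives (4). □

*Proof of Lemma 3.1.* For $c\ge1$, $\kappa_c$ is the average of $1/2,\dots,1/(c+1)$, while $f(c)$ is the same average with the term $1$ included. Hence, for all $c\ge0$, $\kappa_c$ is nonincreasing, $c\kappa_c$ is nondecreasing, and $\kappa_c\le f(c)\le1$.

Put $t=S_{1-y_i}$ and $F=1/2+\kappa_Ct$, and define $t',F'$ likewise. Since $0\le F\le H_{C+1}$, the first claim holds.

Let $\Delta=|S'-S|_1$, and suppose first that $C\le C'$. The two monotonicity properties give
$$0\le t(\kappa_C-\kappa_{C'})\le C\kappa_C-C\kappa_{C'}\le(C'-C)\kappa_{C'}.$$
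Therefore $|F-F'|\le\kappa_{C'}(|t-t'|+C'-C)\le2f(C)\Delta$, and
$$|g(S)-g(S')|=\frac{|(C'-C)g(S)+F-F'|}{1+C'}\le\frac{3H_{C+1}\,\Delta}{(1+C)(1+C')}.$$
If $C>C'$, exchanging the pairs gives the same bound with the smaller factor $H_{C'+1}$. □

## B Volume and Moment Estimates

**Lemma B.1** (Volumes). *Let $U=\{u:x_i\in B_h(u)\}$ and $U_\partial=\{u:x_i\in B(u)\triangle B_h(u)\}$.*

1. *For every $u$, $\operatorname{vol}B(u)\asymp\tau^d$.*
2. *The sets $B_h(u)$ and $U$ have volume $\lesssim\tau^d$. The sets $B(u)\triangle B_h(u)$ and $U_\partial$ have volume $\lesssim\beta\tau^d$.*
3. *For $u\in U$, $\operatorname{vol}B_h(u)\asymp\tau^d$.*

*Proof.* For $t\le1$, the set $B(u,t)$ contains a cube of side $t/(2\sqrt d)$ with a vertex at $u$. Thus $\operatorname{vol}B(u,t)\asymp t^d$, which gives part 1.

Passing to cell centers changes $|x-u|_2$ by at most $\rho$, where $\rho=\sqrt s\,h/2$ for $s<d$ and $\rho=\sqrt d\,h$ for $s=d$. In both cases $\rho\le\sqrt d\,\beta\tau$ and $\beta\le1$. Now $x\in B_h(u)$ forces $|x-u|_2\le\tau+\rho$, and $x\in B(u)\triangle B_h(u)$ forces $\big||x-u|_2-\tau\big|\le\rho$. With either $x$ or $u$ fixed, these conditions define a ball of volume $\lesssim\tau^d$ and a shell of volume $\lesssim\rho\tau^{d-1}$. This gives part 2.

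If $\rho\le\tau/2$, then $B_h(u)\supseteq B(u,\tau/2)$. Otherwise admissibility forces $s=d$, so $h>\tau/(2\sqrt d)$, and for $u\in U$ the set $B_h(u)$ contains the whole cell of $x_i$. This gives part 3. □

**Lemma B.2** (Two classical moment bounds).

1. *If $\zeta_1,\dots,\zeta_m$ are i.i.d., then $\mathbb E\big|\sum_k(\zeta_k-\mathbb E\zeta_k)\big|^6\lesssim(m\mathbb E\zeta_1^2)^3+m\mathbb E\zeta_1^6$.*
2. *If $C\sim\mathrm{Bin}(n,p)$ with $p>0$, then $\|(1+C)^{-1}\|_6\le3/(np)$.*

*Proof.* For part 1, centering at most doubles each norm, so assume $\mathbb E\zeta_1=0$. Put $a_j=m\mathbb E|\zeta_1|^j$. In the expanded sixth power, every term in which some index occurs exactly once has mean zero. The rest contribute $\lesssim a_6+a_2a_4+a_3^2+a_2^3$. By Cauchy–Schwarz, $a_3^2\le a_2a_4\le(a_2^3a_6)^{1/2}\le a_2^3+a_6$.

For part 2, shifting the index in the binomial sum gives
$$\mathbb E\frac1{(C+1)\cdots(C+6)}=\frac{\Pr\{\mathrm{Bin}(n+6,p)\ge6\}}{(n+1)\cdots(n+6)\,p^6}\le(np)^{-6}.$$
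Finally, $(C+1)\cdots(C+6)\le6!\,(C+1)^6$ and $6!<3^6$. □

## C Proofs of the Statistical Guarantees

### C.1 Proof of the upper bounds

*Proof of Theorem 4.1.* We first prove the pointwise bounds
$$\|g(S)\|_2\lesssim\frac L\mu,\qquad\|g(\widetilde S)\|_2\lesssim\frac L\mu,\qquad\|g(\widetilde S)-g(S)\|_2\lesssim(\varepsilon+\beta)\frac L\mu,\tag{13}$$
the first for every $u$ and the other two for $u\in U$.

Put $b=1/(\alpha h^{s/2})\ge1/\bar\alpha$, so that $\varepsilon=b/\sqrt\mu$. If $\mu<1$, then $\varepsilon\gtrsim1$ and (13) follows from $0\le g\le1$. In Steps 1–4 we therefore assume $\mu\ge1$, which gives $1\le\sqrt\mu\lesssim\varepsilon\mu$.

**Step 1: Exact and raw counts.** The counts $S_0,S_1,C$ are binomial, and $\mathbb EC\asymp\mu$ by Lemma B.1. Lemma B.2 yields
$$\|S_r-\mathbb ES_r\|_6\lesssim\sqrt\mu,\qquad\|C\|_6\lesssim\mu,\qquad\|(1+C)^{-1}\|_6\lesssim1/\mu.\tag{14}$$

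The raw count $Y_r$ is a sum of $n$ i.i.d. terms
$$\zeta_k=\mathbf 1\{x_k\in B_h(u),\,y_k=r\}+\eta_k,$$
where $\eta_k$ is a sum of $J_k=|\mathcal N(u,x_k^{\rm pub})|$ noise variables. There are $h^{-s}$ cells, so $h^sJ_k\le1$. Moreover,
$$\mathbb E[h^sJ_k]\le p_+\int_{[0,1]^d}h^s|\mathcal N(u,x^{\rm pub})|\,dx=p_+\operatorname{vol}B_h(u)\lesssim\tau^d.$$
For $j\in\{2,6\}$, property (3) and Lemma B.2 give
$$\mathbb E[\eta_k^j\mid z_k]\lesssim(J_k/\alpha^2)^{j/2}=b^j(h^sJ_k)^{j/2}\le b^jh^sJ_k.$$
The indicator in $\zeta_k$ has mean $\lesssim\tau^d$, and $b\gtrsim1$, so $\mathbb E\zeta_k^j\lesssim b^j\tau^d$. Applying Lemma B.2 across providers gives $\mathbb E|Y_r-\mathbb EY_r|^6\lesssim b^6(\mu^3+\mu)$.

Since the noise is centered, we also have $|\mathbb EY_r-\mathbb ES_r|\le np_+\operatorname{vol}(B(u)\triangle B_h(u))\lesssim\beta\mu$. Together with (14), these estimates give
$$\|Y_r-\mathbb EY_r\|_6\lesssim\varepsilon\mu,\qquad\|Y_r-S_r\|_6\lesssim(\varepsilon+\beta)\mu.\tag{15}$$

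**Step 2: The error of the fitted counts.** Projection onto $[0,n]$ does not increase the distance to $C$, so (7) implies
$$|\widetilde C-C|\le\tfrac12+|Y-S|_1+\omega(V+C).$$
By adding units to $S$ or removing them, we obtain a nonnegative integer pair $S'$ with total $\widetilde C$ and $|S'-S|_1=|\widetilde C-C|$. Since $\widetilde S$ is at least as close to $Y$ as $S'$ is,
$$|\widetilde S-S|_2\le|S'-Y|_2+|Y-S|_2\le|\widetilde C-C|+2|Y-S|_1.$$
Using $\omega\lesssim\varepsilon$, $V\lesssim\mu$, (14), and (15), we conclude that
$$\big\||\widetilde S-S|_1\big\|_6\lesssim(\varepsilon+\beta)\mu.\tag{16}$$

**Step 3: The reciprocal of the stabilized total.** For $u\in U$, we claim that
$$\|(1+\widetilde C)^{-1}\|_6\lesssim1/\mu.\tag{17}$$
For $s=0$ this is part of (14). For $s>0$, let $m=\mathbb E(Y_0+Y_1)=nP_X(B_h(u))\in[0,n]$. Lemma B.1 gives $m\asymp V\asymp\mu$.

The shortfall $(m-T)_+$ is at most $m$, and it is also at most $|Y_0+Y_1-m|$. By (15),
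$$\|(m-T)_+\|_6\lesssim\mu\min\{1,\varepsilon\}\asymp\omega V.$$
From (7) we have $1+\widetilde C\ge\frac34T+\omega V$, and therefore
$$\frac m{1+\widetilde C}\le\frac{T+(m-T)_+}{\frac34T+\omega V}\le\frac43+\frac{(m-T)_+}{\omega V}.$$
Taking $L^6$ norms proves (17).

**Step 4: Hölder's inequality.** Applying $1+\log x\le x$ at $x=(1+c)/(e+\mu)$ gives
$$f(c)\le\frac{1+\log(1+c)}{1+c}\le\frac L{1+c}+\frac1\mu.$$
By (14) and (17), both $\|f(C)\|_6$ and, for $u\in U$, $\|f(\widetilde C)\|_6$ are $\lesssim L/\mu$. The first two bounds in (13) now follow from Lemma 3.1. All three estimates in (10) have also been established, which proves the third.

**Step 5: Averaging over queries.** By (4) and (8),
$$|\widetilde\phi_i|=\mathbf 1_U\,g(\widetilde S),\qquad|\widetilde\phi_i-\phi_i|\le\mathbf 1_U\,|g(\widetilde S)-g(S)|+\mathbf 1_{U_\partial}\,g(S).$$
Lemma B.1 gives $Q_X(U)\lesssim\tau^d$ and $Q_X(U_\partial)\lesssim\beta\tau^d$. Conditionally on the records and reports, $\widetilde\Phi_i$ is an average of $M$ i.i.d. variables with mean $\int\widetilde\phi_i\,dQ$. The bias–variance decomposition, Minkowski's integral inequality, and (13) yield
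$$\mathcal R_i\le\Big(\int\|\widetilde\phi_i-\phi_i\|_2\,dQ\Big)^2+\frac1M\int\|\widetilde\phi_i\|_2^2\,dQ\lesssim\frac{L^2}{\mu^2}\Big[\tau^{2d}(\varepsilon+\beta)^2+\frac{\tau^d}M\Big].$$
Since $\mu=n\tau^d$ and $n\asymp N$, this is (9). □

*Proof of Proposition 4.2.* For $s>0$, the chosen grid has $\beta\asymp A^{-1/(s+2)}\to0$, so it is eventually admissible. It also satisfies $\varepsilon^2\asymp1/(A\beta^s)\asymp A^{-2/(s+2)}$. For $s=0$, we have $\beta=0$ and $\varepsilon^2\asymp1/A$. In both cases $1/(M\tau^d)\lesssim1/\mu\lesssim\varepsilon^2$. Substitute these estimates into (9). □

### C.2 Proof of the matching lower bound

*Proof of Theorem 4.3.* Take $\mu\ge1$. Put $\delta=\min\{1,\varepsilon\}\gtrsim\mu^{-1/2}$ and $K=B(x_i,2\tau)$.

Let $P_0$, $P_1$, and $Q$ have uniform features. Under $P_0$ and $Q$, the label is always $y_i$. Under $P_1$, it is $1-y_i$ with probability $\delta\mathbf 1\{x\in K\}$, and $y_i$ otherwise. These laws satisfy Assumption 4.1. Write $\mathbb E_0,\mathbb E_1$ for expectations in the two models. By (4),
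$$\Phi_i^\star=\int_{B(x_i)}g(S(u))\,du.$$
The law of $C(u)$ is the same in both models. Let $\lambda=\mathbb EC(u)\asymp\mu$ and $\theta=\mathbb E_0\Phi_i^\star$.

**Step 1: Fluctuation and shift of the target.** Under $P_0$, we have $g(S)=1/(2(1+C))$. By Hölder's inequality and (14),
$$\Big\|\frac1{1+C}-\frac1{1+\lambda}\Big\|_2\le\frac{\|C-\lambda\|_4\,\|(1+C)^{-1}\|_4}{1+\lambda}\lesssim\mu^{-3/2}.$$
Integrating over $B(x_i)$ with Minkowski's inequality gives
$$\sqrt{\operatorname{Var}_0\Phi_i^\star}\lesssim\tau^d\mu^{-3/2}\lesssim\delta/n.\tag{18}$$

For $u\in B(x_i)$ we have $B(u)\subseteq K$, so $\mathbb E_1[S_{1-y_i}\mid C]=\delta C$. When $\mu$ is large, Chebyshev's inequality places $C$ in $[\lambda/2,3\lambda/2]$ with probability at least $1/2$. Hence
$$\mathbb E_1\Phi_i^\star-\theta=\delta\int_{B(x_i)}\mathbb E\,\frac{H_{C+1}-1}{C+1}\,du\gtrsim\delta\tau^d\frac L\mu=\frac{\delta L}n.\tag{19}$$

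**Step 2: The likelihood ratio.** Let $\chi^2$ be the chi-square divergence of one provider's release under $P_1$ from its release under $P_0$, public coordinates included. We show that
$$\chi^2\lesssim\delta^2\alpha^2h^s\operatorname{vol}K.\tag{20}$$
For $s=0$, the privacy guarantee shows that the likelihood ratio differs from $1$ by at most $\delta(e^\alpha-1)\mathbf 1\{x\in K\}$, which gives (20).

For $s>0$, we follow WYM's calculation for the Laplace channel. Let $\nu$ be the law of the noise vector alone. A record in cell $\ell$ with label $r$ produces a report with $\nu$-density
$$Z_{\ell,r}(w)=\exp\big\{\tfrac\alpha2\big(|w_{\ell,r}|-|w_{\ell,r}-1|\big)\big\}.$$
Under $\nu$, these variables are independent, have mean one, and lie in $[e^{-\alpha/2},e^{\alpha/2}]$. Their variances are therefore $\lesssim\alpha^2$.

Given public coordinates $a$, let $m_\ell(a)\le h^s$ be the volume of $\{t\in A_\ell:(t,a)\in K\}$. The two conditional report densities $\psi_0,\psi_1$ with respect to $\nu$ satisfy
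$$\psi_0=h^s\sum_\ell Z_{\ell,y_i}\ge e^{-\alpha/2},\qquad\psi_1-\psi_0=\delta\sum_\ell m_\ell(a)\,(Z_{\ell,1-y_i}-Z_{\ell,y_i}).$$
It follows that
$$\chi^2=\int\mathbb E_\nu\frac{(\psi_1-\psi_0)^2}{\psi_0}\,da\lesssim\delta^2\alpha^2\int\sum_\ell m_\ell(a)^2\,da\le\delta^2\alpha^2h^s\operatorname{vol}K,$$
where the integrals over $a$ are omitted if $s=d$. This proves (20), and hence $n\chi^2\lesssim\delta^2/\varepsilon^2\le1$.

The validation sample, provider $i$'s report, and any randomization used by the estimator are independent of the other releases and have the same law in both models. The likelihood ratio $\Lambda$ of all observations thus satisfies
$$\mathbb E_0\Lambda^2=(1+\chi^2)^n\lesssim1.\tag{21}$$

**Step 3: Comparison of the two models.** Let $\gamma^2=\max_{j\in\{0,1\}}\mathbb E_j(\widehat\Phi-\Phi_i^\star)^2$, which we may assume finite. Because $\widehat\Phi$ is a function of the observations, Cauchy–Schwarz gives
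$$\mathbb E_1\Phi_i^\star-\theta=\mathbb E_1(\Phi_i^\star-\widehat\Phi)+\mathbb E_0[\Lambda(\widehat\Phi-\theta)]\le\gamma+\sqrt{\mathbb E_0\Lambda^2}\,\Big(\gamma+\sqrt{\operatorname{Var}_0\Phi_i^\star}\Big).$$
By (18), (19), and (21),
$$\delta L/n\lesssim\gamma+\delta/n.$$
For $\mu_0$ large enough, $L\ge\log(e+\mu_0)$ lets us absorb the last term into the left side. Then $\gamma\gtrsim\delta L/n$, which is (12).

In the setting of Proposition 4.2, $\mu\gtrsim A\to\infty$ and $\varepsilon^2\asymp A^{-2/(s+2)}\to0$. This proves the final assertion. □

## D Extended Related Work

### D.1 Private data valuation

Wang et al. (2023) introduced TKNN-Shapley, found its closed form, and privatized it in the central model. The local protocol, the estimator, and the guarantees reproved here are due to WYM, whose proofs are the only earlier ones we know. We retain four ingredients of their analysis: the ball-and-shell volume estimates, the comparison of the fitted counts with a feasible pair, the conditional bias–variance decomposition, and the Laplace-channel calculation. The simplification comes from Lemma 3.1, the factorization (10), the reciprocal estimate (17), and the constant-label null model.

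### D.2 Moments of sums and ratios

The first part of Lemma B.2 is a special case of Rosenthal's (1970) inequality. The second is a classical negative-moment computation (Chao & Strawderman, 1972), whose first-order version is standard in the analysis of partitioning estimates (Györfi et al., 2002). Controlling a random ratio through higher moments of its numerator and denominator is also an established technique; see Doukhan & Lang (2008).

### D.3 Two-point lower bounds

The Cauchy–Schwarz step in Appendix C.2 is the argument behind the constrained risk inequality of Brown & Low (1996), which Duchi & Ruan (2018) extend to general losses. It suits a random target because it needs the target's variance under only one of the two models. The general principle that local privacy contracts divergences by a factor of order $\alpha^2$ is due to Duchi et al. (2018).
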